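\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\dl}[1]{\ensuremath{\mathcal{#1}}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Xs}{\mathcal{X}}
\newcommand{\Ys}{\mathcal{Y}}
\newcommand{\Zs}{\mathcal{Z}}
\newcommand{\D}{\mathfrak{D}}
\newcommand{\Sig}{\mathbf{S}}
\newcommand{\mn}[1]{\mathsf{#1}}
\newcommand{\bigand}{\mathop{\text{\Large$\sqcap$}}}

\title{Deductive Conservative Extensions Are Undecidable\\
from Horn-\dl{ALC} to Horn-\dl{ALCHIF}}
\author{Claude}
\date{Autonomous unpublished manuscript}

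\begin{document}
\maketitle

\begin{abstract}
We prove that deductive conservative extensions, inseparability, and
entailment with respect to a given signature are undecidable, and in
fact $\Pi^0_1$-complete, in the description logic Horn-\dl{ALC} and in
each of its extensions with role inclusions, inverse roles, and
functionality assertions. This answers a question of Jung, Lutz,
Martel, and Schneider. Without inverse roles, the result holds already
for \dl{EL} TBoxes, with the smaller TBox fixed and the signature equal
to that of the smaller TBox. With inverse roles, it holds already for
\dl{ELI} TBoxes, with a signature that omits some concept names of the
smaller TBox. Undecidability is thus caused by the language of
consequences. In particular, conservativity between \dl{EL} TBoxes,
known to be decidable for consequences in \dl{EL} and for consequences
in \dl{ALC}, is undecidable for the intermediate language
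Horn-\dl{ALC}.
\end{abstract}

\section{Introduction}

Someone who adds axioms to an ontology, imports one ontology into
another, or extracts a module usually wants a guarantee that the
meaning of certain terms is unaffected. In description logics (DLs),
where ontologies are given as TBoxes, the standard guarantee is
conservativity. A TBox $\T_2\supseteq\T_1$ is a \emph{deductive
conservative extension} of $\T_1$ for a signature $\Sig$ if every
statement over $\Sig$ that follows from $\T_2$ already follows from
$\T_1$. Without the requirement $\T_2\supseteq\T_1$ this relation is
called \emph{entailment}, and its symmetric version is called
\emph{inseparability}. The statements in question are those of the DL
in which one works. See \cite{survey} for an overview.

The problem is well understood at both ends of the range of common DLs.
It is \textsc{2ExpTime}-complete in \dl{ALC} \cite{GLW06} and in
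\dl{ALCQI} \cite{LWW07}. Among the lightweight DLs, it is
\textsc{ExpTime}-complete in \dl{EL} \cite{LW10}, and Jung, Lutz,
Martel, and Schneider \cite{JLMS20} showed that it is
\textsc{2ExpTime}-complete from \dl{ELI} to $\dl{ELHIF}_\bot$.
Undecidability is known for much stronger languages, such as
\dl{ALCQIO} \cite{LWW07} and the guarded and two-variable fragments of
first-order logic \cite{JLMSW17}.

The expressive Horn DLs, from Horn-\dl{ALC} to Horn-\dl{ALCHIF}
\cite{HMS07}, are missing from this picture. They behave well for
\emph{query} conservative extensions, which compare answers to
conjunctive queries. These are decidable in Horn-\dl{ALCHIF}
\cite{JLMS20}, although they are undecidable in \dl{ALC} \cite{BLRWZ19}
and for linear existential rules \cite{JLM22}. The deductive problem
for Horn-\dl{ALCHIF} is the first open question listed in
\cite{JLMS20}. The approach suggested there is to characterize
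conservativity by a relation between models and then to apply tree
automata. For Horn-\dl{ALC}, a suitable relation is provided by the
Horn simulations of Jung, Papacchini, Wolter, and Zakharyaschev
\cite{JPWZ19}, but it was unclear how to obtain an algorithm from them.

We show that there is no algorithm. Deductive conservative extensions,
inseparability, and entailment are $\Pi^0_1$-complete in all eight DLs
between Horn-\dl{ALC} and Horn-\dl{ALCHIF}. For the four DLs without
inverse roles, this holds with a fixed \dl{EL} TBox $\T_1$, with $\Sig$
the signature of $\T_1$, and with $\T_2$ in \dl{EL}
(Theorem~\ref{thm:one}). For the four DLs with inverse roles, it holds
with $\T_1$ and $\T_2$ in \dl{ELI} (Theorem~\ref{thm:two}). In the
second result, $\Sig$ is part of the input, as in \cite{JLMS20}, and is
a proper subset of the signature of $\T_1$. Thus, for deductive
conservativity, restricting \dl{ALC} to its Horn fragment destroys
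decidability, while for query conservativity the same restriction
restores it.

The two results have different proofs. Without inverse roles, we use
that a counterexample to a Horn inclusion survives when, at an element
where it quantifies over all successors, we keep only the successors
that are maximal under simulation. This turns conservativity into the
question whether a tree grammar generates a tree whose sibling subtrees
are pairwise incomparable. We show that question to be undecidable.

This argument does not extend to inverse roles, because a concept can
then return to an element that it has already left. We instead design
$\T_1$ so that a counterexample can impose two independent universal
constraints on certain elements, but no more than two. The two
constraints act as strategies for two players with private inputs, and
the existence of winning strategies in such games is undecidable by the
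classical argument of Peterson and Reif \cite{PR79} and of Pnueli and
Rosner \cite{PR90}.

Section~\ref{sec:prelim} fixes notation and tools.
Section~\ref{sec:one} treats the DLs without inverse roles and
Section~\ref{sec:two} those with inverse roles.
Section~\ref{sec:concl} lists consequences and open questions. Two
auxiliary lemmas are proved in the appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Description Logics}

A \emph{role} is a role name $r$ or its inverse $r^-$. We use the
syntax of \cite{JLMS20}. With $A$ ranging over concept names and $\rho$
over roles, let
\begin{align*}
L &::= \top \mid \bot \mid A \mid L\sqcap L' \mid L\sqcup L' \mid \exists\rho.L,\\
R &::= \top \mid \bot \mid A \mid \neg A \mid R\sqcap R' \mid \neg L\sqcup R
       \mid \exists\rho.R \mid \forall\rho.R.
\end{align*}
The \emph{statements} of Horn-\dl{ALCHIF} are the concept inclusions
(CIs) $L\sqsubseteq R$, the role inclusions $\rho\sqsubseteq\rho'$, and
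the functionality assertions $\mn{func}(\rho)$. A \emph{TBox} is a
finite set of statements. The eight \emph{DLs between Horn-\dl{ALC} and
Horn-\dl{ALCHIF}} are obtained by disallowing any combination of role
inclusions (\dl{H}), inverse roles (\dl{I}), and functionality
assertions (\dl{F}). An \emph{\dl{ELI} concept} is built from $\top$
and concept names using $\sqcap$ and $\exists\rho$. An \emph{\dl{ELI}
TBox} consists of CIs between such concepts, and it is an \emph{\dl{EL}
TBox} if it has no inverse roles.

The semantics is standard \cite{textbook}. If $(d,e)\in\rho^\I$, then
$e$ is a \emph{$\rho$-successor} of $d$ and $d$ a
\emph{$\rho$-predecessor} of $e$. We use the finite model property of
\dl{ALCI}: a concept that is satisfiable w.r.t.\ a finite set of CIs
has an instance in a finite model of these CIs. A \emph{signature} is a
finite set of concept and role names, and $\mn{sig}(\T)$ is the set of
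names in $\T$.

An \emph{$\Sig$-simulation} from $\I$ to $\J$ is a relation between the
two domains such that, whenever $d$ is related to $e$, every concept
name from $\Sig$ that holds at $d$ holds at $e$, and for each role name
$r\in\Sig$, every $r$-successor of $d$ is related to some $r$-successor
of $e$. It is \emph{two-way} if the same holds for predecessors.
Simulations preserve the $\Sig$-concepts of the form $L$ that have no
inverse roles, and two-way simulations preserve all $\Sig$-concepts of
the form $L$.

\subsection{Deductive Conservative Extensions}

\begin{definition}
Let \dl{L} be a DL, $\T_1$ and $\T_2$ TBoxes of \dl{L}, and $\Sig$ a
signature. Then $\T_1$ \emph{$\Sig$-deductively entails} $\T_2$ in
\dl{L} if $\T_2\models\alpha$ implies $\T_1\models\alpha$ for every
statement $\alpha$ of \dl{L} over $\Sig$. If also $\T_1\subseteq\T_2$,
then $\T_2$ is an \emph{$\Sig$-deductive conservative extension} of
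$\T_1$. Two TBoxes that $\Sig$-deductively entail each other are
\emph{$\Sig$-deductively inseparable}.
\end{definition}

In our DLs, $\T\models\alpha$ is decidable, so all three problems are
in $\Pi^0_1$. They coincide when $\T_1\subseteq\T_2$, which will be the
case in both reductions.

\begin{example}
Let $\T_1=\{A\sqsubseteq\exists r.\top\}$,
$\T_2=\T_1\cup\{A\sqsubseteq\exists r.M,\ M\sqcap B\sqsubseteq C\}$,
and $\Sig=\{A,B,C,r\}$. A model of $\T_1$ becomes a model of $\T_2$ if
we give each instance of $A$ a fresh $r$-successor and let $M$ consist
of the fresh elements. This does not change which \dl{ELI} concepts
over $\Sig$ hold at the old elements, so the extension is conservative
in \dl{ELI}. It is not conservative in Horn-\dl{ALC}, because of
$A\sqsubseteq\exists r.(\neg B\sqcup C)$.
\end{example}

It is convenient to work with counterexamples to CIs. \emph{Co-Horn
concepts} are given by
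\[
N ::= \top \mid \neg A \mid N\sqcup N' \mid L\sqcap N \mid
      \forall\rho.N \mid \exists\rho.N .
\]
Note that one conjunct of each conjunction has to be of the form $L$. A
\emph{witness} for $(\T_1,\T_2,\Sig)$ is a co-Horn $\Sig$-concept that
is satisfiable w.r.t.\ $\T_1$, but not w.r.t.\ $\T_2$.

\begin{lemma}\label{lem:witness}
Let \dl{L} be a DL between Horn-\dl{ALC} and Horn-\dl{ALCHIF}, and let
$\T_1,\T_2$ be \dl{ELI} TBoxes that belong to \dl{L}. Then $\T_1$ fails
to $\Sig$-deductively entail $\T_2$ in \dl{L} iff there is a witness
for $(\T_1,\T_2,\Sig)$, without inverse roles if \dl{L} has none.
\end{lemma}

\begin{proof}
Up to equivalence, the co-Horn concepts are exactly the concepts
$L\sqcap\neg R$. This deals with CIs. Now take an infinite tree in
which every node has two $\rho$-children for every role $\rho$, each
edge carries a single role, and all concept names hold everywhere. It
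is a model of every \dl{ELI} TBox. So $\T_2$ entails no functionality
assertion and no role inclusion other than $\rho\sqsubseteq\rho$.
\end{proof}

\subsection{Universal Restrictions on the Left-Hand Side}

As in \cite{JPWZ19}, we write $\nabla r.C$ for
$\exists r.\top\sqcap\forall r.C$. An \emph{extended TBox} is like an
\dl{ELI} TBox, except that left-hand sides may also use $\sqcup$ and
$\nabla r$, with $r$ a role name. We translate an extended TBox $\T$
into an \dl{ELI} TBox $\T^\flat$. For each subconcept $\nabla r.C$,
take fresh concept names $M_1,M_2$, called \emph{markers}, add the CIs
$\exists r.\top\sqsubseteq\exists r.M_i$, and replace $\nabla r.C$ with
\[
\exists r.(M_1\sqcap C^\flat)\sqcap\exists r.(M_2\sqcap C^\flat),
\]
where $C^\flat$ is the translation of $C$. Then move disjunctions to
the top and split the CIs. The translation keeps \dl{ELI} CIs as they
are and introduces no inverse roles.

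\begin{lemma}\label{lem:nabla}
An \dl{ALCI} concept without markers is satisfiable w.r.t.\ $\T$ iff it
is satisfiable w.r.t.\ $\T^\flat$.
\end{lemma}

Imitating a universal restriction by a marked successor is a known
device, see for example \cite{LW10,FKW22}. We use two markers to make
the imitation exact in the presence of inverse roles. The proof is in
Appendix~\ref{app:nabla}.

\subsection{Counter Machines}

A \emph{two-counter machine} $\M$ has a finite set $Q$ of states with
an initial state $q_0$ and a halting state $q_h$. A configuration is a
triple $(q,n_1,n_2)\in Q\times\mathbb{N}^2$. For $q\neq q_h$, the state
$q$ and the information which counters are zero determine an
\emph{instruction} $(q',d_1,d_2)\in Q\times\{-1,0,1\}^2$, which never
decrements a zero counter. The next configuration is
$(q',n_1+d_1,n_2+d_2)$. The machine \emph{halts} if it reaches $q_h$
from $(q_0,0,0)$. Halting is $\Sigma^0_1$-complete \cite{Minsky}.

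\section{Undecidability without Inverse Roles}\label{sec:one}

This section establishes our first result.

\begin{theorem}\label{thm:one}
In Horn-\dl{ALC}, Horn-\dl{ALCH}, Horn-\dl{ALCF}, and Horn-\dl{ALCHF},
$\Sig$-deductive conservative extensions, inseparability, and
entailment are $\Pi^0_1$-complete. Hardness holds for a fixed \dl{EL}
TBox $\T_1$, the signature $\Sig=\mn{sig}(\T_1)$, and \dl{EL} TBoxes
$\T_2\supseteq\T_1$ with a single role name.
\end{theorem}

We define a problem about tree grammars, reduce it to
non-conservativity, and then reduce the halting problem to it.

\subsection{Patterns and Grammars}

Let $\Lambda$ be a finite alphabet. A \emph{pattern} over $\Lambda$ is
a \emph{wildcard} $a^*$ or an expression $a[T]$, where $a\in\Lambda$
and $T$ is a finite non-empty set of patterns. We call $a$ the
\emph{label} and the members of $T$ the \emph{children}, and we omit
set braces. The preorder $\le$ is the least relation such that
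\begin{itemize}
\item $t\le a^*$ for every pattern $t$ with label $a$;
\item $a[T]\le a[T']$ if for every $t\in T$ there is a $t'\in T'$ with
  $t\le t'$.
\end{itemize}
Wildcards are \emph{reduced}, and $a[T]$ is \emph{reduced} if its
children are reduced and pairwise incomparable. This is analogous to
the reduced form of \dl{EL} concepts \cite{Kuesters}.

On reduced patterns, $\le$ is antisymmetric. Indeed, $a^*\le t$ implies
$t=a^*$. If $a[T]\le a[T']\le a[T]$ and $t\in T$, then $t\le t'\le t''$
for some $t'\in T'$ and $t''\in T$. Hence $t=t''$ and, by induction,
$t=t'$. So $T\subseteq T'$, and the converse inclusion is symmetric.

A \emph{grammar} $G$ has finitely many nonterminals, among them a start
symbol $X_0$, and finitely many rules of the forms $X\to a^*$ and
$X\to a[X_1,\dots,X_k]$ with $k\ge1$. The languages $\mn{L}(X)$ are the
least sets of patterns such that
\begin{itemize}
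\item $a^*\in\mn{L}(X)$ for each rule $X\to a^*$;
\item $a[T]\in\mn{L}(X)$ for each rule $X\to a[X_1,\dots,X_k]$ and each
  finite $T\subseteq\bigcup_i\mn{L}(X_i)$ that meets every
  $\mn{L}(X_i)$.
\end{itemize}
We set $\mn{L}(G)=\mn{L}(X_0)$. Note that one nonterminal may account
for several children.

\subsection{Model-Theoretic Characterization}

Let $\Lambda^\sharp=\Lambda\cup\{\sharp\}$ with $\sharp$ a new letter.
We view its members as concept names and use two more concept names,
$U$ for wildcards and $F$ as a substitute for $\bot$. The \dl{EL} TBox
$\T_1$ consists of
\[
a\sqcap b\sqsubseteq F,\qquad \exists r.F\sqsubseteq F,\qquad
F\sqsubseteq\exists r.F,\qquad U\sqsubseteq\exists r.(a\sqcap U)
\]
for all distinct $a,b\in\Lambda^\sharp$. Let $\Sig=\mn{sig}(\T_1)$. For
a grammar $G$ over $\Lambda$, we view the nonterminals as fresh concept
names. The extended TBox $\T_G$ consists of $\T_1$, the CI
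$X_0\sqsubseteq F$, and
\begin{align*}
a\sqcap U&\sqsubseteq X &&\text{for each rule } X\to a^*,\\
a\sqcap\exists r.X_1\sqcap\dots\sqcap\exists r.X_k\sqcap
 \nabla r.(X_1\sqcup\dots\sqcup X_k)&\sqsubseteq X
 &&\text{for each rule } X\to a[X_1,\dots,X_k].
\end{align*}

\begin{proposition}\label{prop:char}
There is a witness without inverse roles for $(\T_1,\T_G,\Sig)$ iff
$\mn{L}(G)$ contains a reduced pattern.
\end{proposition}

\begin{proof}
``$\Leftarrow$''. For every pattern $t$ over $\Lambda$, define an
\dl{EL} concept $L_t$ and a co-Horn concept $N_t$ by
\begin{align*}
L_{a^*}&=a\sqcap U, & N_{a^*}&=L_{a^*}\sqcap\neg F,\\
L_{a[T]}&=a\sqcap\bigand_{t\in T}\exists r.L_t, &
N_{a[T]}&=L_{a[T]}\sqcap\forall r.\bigsqcup_{t\in T}N_t .
\end{align*}
The patterns over $\Lambda^\sharp$ form a model of $\T_1$ as follows.
Each pattern satisfies its label, $U$ holds at the wildcards, and $F$
is empty. The successors of $a[T]$ are the members of $T$, and those of
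$a^*$ are all wildcards. In this model, $t$ satisfies $N_t$.

Let $x$ be an instance of $N_t$ in a model of $\T_G$. We prove three
claims, each by induction on $t$.
\begin{enumerate}[(i)]
\item \emph{$x$ does not satisfy $F$.} This is explicit if $t$ is a
  wildcard. Otherwise no successor of $x$ satisfies $F$, and we use
  $F\sqsubseteq\exists r.F$.

\item \emph{If $x$ satisfies $L_u$, then $u\le t$.} By (i), $u$ and $t$
  have the same label $a$. So we may assume $t=a[T]$. Every successor
  of $x$ has a label from $\Lambda$ and, by (i), no other label. Thus
  $x$ has no successor labeled $\sharp$ and does not satisfy $U$, which
  means that $u$ is not a wildcard. For each child $u'$ of $u$, some
  successor of $x$ satisfies $L_{u'}$. It also satisfies $N_{t'}$ for
  some $t'\in T$, and so $u'\le t'$.

\item \emph{If $t$ is reduced and $t\in\mn{L}(X)$, then $x$ satisfies
  $X$.} This is clear for wildcards. Let $t=a[T]$ be obtained by the
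  rule $X\to a[X_1,\dots,X_k]$. For each $t'\in T$, some successor of
  $x$ satisfies $L_{t'}$ and some $N_{t''}$ with $t''\in T$. By (ii)
  and since $t$ is reduced, $t''=t'$. So each $N_{t'}$ with $t'\in T$
  holds at some successor, and each successor satisfies one of these
  concepts. By induction, $x$ satisfies the left-hand side of the CI
  for the rule.
\end{enumerate}
If $t\in\mn{L}(G)$ is reduced, then (i), (iii), and $X_0\sqsubseteq F$
are contradictory. Hence $N_t$ is a witness.

\medskip\noindent
``$\Rightarrow$''. Assume that $\mn{L}(G)$ contains no reduced pattern.
Let $N$ be a co-Horn $\Sig$-concept without inverse roles that has an
instance in a finite model $\I$ of $\T_1$. We show that $N$ is
satisfiable w.r.t.\ $\T_G$. Write $d\preceq e$ if some
$\Sig$-simulation relates $d$ to $e$. A successor $e$ of $d$ is
\emph{maximal} if $e\preceq e'$ implies $e'\preceq e$ for all
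successors $e'$ of $d$.

A \emph{variant} of $d\in\Delta^\I$ is a tree interpretation $\J$ over
$\Sig$, together with a partial map $h$ from $\Delta^\J$ to $\Delta^\I$
that sends the root to $d$, subject to the following conditions. Nodes
on which $h$ is undefined are leaves that satisfy no concept name; we
call them \emph{blank}. Every other node $x$ satisfies the same concept
names from $\Sig$ as $h(x)$ and is of one of two types:
\begin{itemize}
\item \emph{open}: $h(x)$ has a successor, $x$ has one blank child, and
  $h$ maps the other children of $x$ bijectively to the successors of
  $h(x)$;
\item \emph{pruned}: $h$ maps the children of $x$ bijectively to the
  maximal successors of $h(x)$.
\end{itemize}
Every element has a variant, for instance the one in which all nodes
are pruned.

In a variant, we have $x\preceq h(x)\preceq x$ for all non-blank $x$.
The first simulation consists of $h$ and all pairs whose first
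component is blank. The second is $\{(e,x)\mid e\preceq h(x)\}$, which
is a simulation because, $\I$ being finite, every successor lies below
a maximal one. So $x$ and $h(x)$ satisfy the same $\Sig$-concepts $L$
without inverse roles. Blank nodes satisfy no left-hand side of $\T_1$.
Therefore every variant is a model of $\T_1$.

\smallskip\noindent
\textbf{Claim 1.} \emph{If $d\in N^\I$, then $d$ has a variant whose
root satisfies $N$.}

\smallskip
We use induction on $N$. For $\top$ and $\neg A$, any variant will do.
For $N'\sqcup N''$ and $L\sqcap N'$, take the variant given by the
induction hypothesis. For $\exists r.N'$, make the root open, use the
induction hypothesis for one successor that satisfies $N'$, and take
arbitrary variants of the others. For $\forall r.N'$, make the root
pruned and use the induction hypothesis for all maximal successors.
This proves the claim.

\smallskip
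It remains to expand a variant $\J$ to a model of $\T_G$. We define
inductively when a node \emph{represents} a pattern over
$\Lambda^\sharp$. An instance of $a\sqcap U\sqcap\neg F$ represents
$a^*$. An instance of $a\sqcap\neg U\sqcap\neg F$ represents $a[T]$ if
it has a child, all its children represent patterns, and $T$ is the set
of these patterns. A node outside $F$ has at most one label, so every
node represents at most one pattern.

\smallskip\noindent
\textbf{Claim 2.} \emph{If $x$ represents $t$ and $x'$ represents $t'$,
then $t\le t'$ iff $x\preceq x'$.}

\smallskip
We use induction on $t'$. Both sides fail if the labels differ, and
also if $t$ is a wildcard and $t'$ is not. If the labels agree and $t'$
is a wildcard, then both sides hold: by the CIs of $\T_1$, the pairs
$(y,y')$ such that $y\notin F^\J$, $y'\in U^\J$, and every label of $y$
is a label of $y'$ form a simulation. In the remaining case, $x$ and
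$x'$ satisfy the same concept names, and we apply the induction
hypothesis to their children.

\smallskip\noindent
\textbf{Claim 3.} \emph{Every represented pattern is reduced.}

\smallskip
Let $x$ represent $a[T]$. By induction, the members of $T$ are reduced.
Blank nodes represent nothing, so $x$ is pruned. Let children $y,y'$ of
$x$ represent $t,t'$ with $t\le t'$. Claim~2 gives $h(y)\preceq h(y')$.
Maximality gives $h(y')\preceq h(y)$, and hence $t'\le t$. By
antisymmetry, $t=t'$. This proves the claim.

\smallskip
Now let $X^\J$ consist of $F^\J$ and all nodes that represent a pattern
in $\mn{L}(X)$. The CIs for rules $X\to a^*$ hold. Let
$x\notin F^\J$ satisfy the left-hand side of the CI for
$X\to a[X_1,\dots,X_k]$. No child of $x$ is in $F^\J$. Thus each child
represents a pattern in some $\mn{L}(X_i)$, and every $\mn{L}(X_i)$ is
met in this way. In particular no child has label $\sharp$, so
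$x\notin U^\J$. Hence $x$ represents a pattern in $\mn{L}(X)$. Finally,
$X_0^\J=F^\J$ by Claim~3 and our assumption on $G$.
\end{proof}

\subsection{Reduced Patterns and Counter Machines}

\begin{proposition}\label{prop:reduced}
There is an alphabet $\Lambda$ such that, given a two-counter machine
$\M$, one can compute a grammar $G$ over $\Lambda$ for which
$\mn{L}(G)$ contains a reduced pattern iff $\M$ halts.
\end{proposition}

We encode a run by nested patterns, one per configuration. Each has the
pattern of the next configuration as a child, next to four children
that store numbers. Incomparability with these siblings yields
inequalities between the numbers of consecutive configurations. It does
not yield equalities, and so we store both an upper and a lower bound
for each counter.

\begin{proof}
Let $J=\{1,2\}\times\{\uparrow,\downarrow\}$ and
$\Lambda=\{c,e_0,e_1\}\cup\{s_j\mid j\in J\}$. We call $(i,\uparrow)$
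an \emph{upper} and $(i,\downarrow)$ a \emph{lower} index. For
$j\in J$, $p\in\{0,1\}$, and a pattern $t$, set
\begin{gather*}
O_j=c[\{a^*\mid a\in\Lambda\setminus\{s_j\}\}],\qquad
C_j(t)=c[s_j^*,O_j,t],\qquad D_j=c[s_j^*,c^*],\\[2pt]
E_{j,p}=\begin{cases}
 c[s_j^*,\,c[e_p^*]] & \text{if $j$ is upper,}\\
 c[s_j^*,\,e_p^*,\,O_j,\,C_j(D_j)] & \text{if $j$ is lower,}
\end{cases}
\qquad K_{j,p}(n)=C_j^n(E_{j,p}).
\end{gather*}
A \emph{$j$-pattern} is a pattern $c[T]$ with $s_j^*\in T$ that has no
child labeled $s_{j'}$ for $j'\neq j$. Examples are $D_j$, $C_j(D_j)$,
and all $K_{j,p}(n)$. We have $c[T]\le O_j$ iff no member of $T$ has
label $s_j$, and every $j$-pattern is incomparable with $O_j$. It
follows that all $K_{j,p}(n)$ are reduced, and that
$C_j(t)\le C_j(t')$ iff $t\le t'$ for all $j$-patterns $t,t'$.

\smallskip\noindent
\emph{Comparisons.} We claim that, for $(m,p)\neq(n,p')$,
\begin{equation}\label{eq:compare}
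K_{j,p}(m)\le K_{j,p'}(n)\quad\text{iff}\quad
\begin{cases} m<n & \text{if $j$ is upper,}\\
              m\ge n+3 & \text{if $j$ is lower.}\end{cases}
\end{equation}
By cancelling copies of $C_j$, we may assume that $m=0$ or $n=0$. If
both are zero, use $E_{j,p}\not\le E_{j,1-p}$. For the other cases, let
$t$ be any $j$-pattern. If $j$ is upper, then $E_{j,p}\le C_j(t)$ and
$C_j(t)\not\le E_{j,p'}$, because $c[e_0^*]$ and $c[e_1^*]$ lie
strictly below $O_j$. If $j$ is lower, then the child $e_p^*$ shows
that $E_{j,p}\not\le C_j(t)$ and $E_{j,p}\not\le D_j$, whereas
$C_j(t)\le D_j$. So $K_{j,p}(m)\le D_j$ iff $m\ge1$, and
$K_{j,p}(m)\le C_j(D_j)$ iff $m\ge2$. Since $C_j(t)\le E_{j,p'}$ iff
$t\le C_j(D_j)$, we obtain \eqref{eq:compare}.

We call $K_{j,p}(n+1)$ the \emph{$j$-register} with parity $p$ and
value $n$. A \emph{level} is a pattern $c[T]$ in which $T$ contains
exactly one $j$-register for each $j\in J$, and all other members of
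$T$ are levels. Let $u$ be a level whose $j$-register has parity $1-p$
and value $n'$. This register is the only child of $u$ that is not
below $O_j$. Hence $u\le K_{j,p}(n+1)$ iff
$K_{j,1-p}(n'+1)\le K_{j,p}(n)$, and \eqref{eq:compare} gives
\begin{equation}\label{eq:level}
u\not\le K_{j,p}(n+1)\quad\text{iff}\quad
\begin{cases} n'\ge n-1 & \text{if $j$ is upper,}\\
              n'\le n+1 & \text{if $j$ is lower.}\end{cases}
\end{equation}

\smallskip\noindent
\emph{The grammar.} Define the \emph{class} $\mn{cl}(n)$ of a number by
$\mn{cl}(0)=0$ and, for $n>0$, by $\mn{cl}(n)\in\{1,2,3\}$ and
$\mn{cl}(n)\equiv n\pmod 3$. In rules, a fixed pattern stands for a
nonterminal that generates only this pattern. For $j\in J$,
$p\in\{0,1\}$, and $k\in\{0,1,2,3\}$, take the rules
\[
Y_{j,p,0}\to c[s_j^*,O_j,E_{j,p}],\qquad
Y_{j,p,\mn{cl}(k+1)}\to c[s_j^*,O_j,Y_{j,p,k}].
\]
By \eqref{eq:compare}, any two $j$-registers with the same parity and
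values in the same class are comparable, so a reduced pattern has at
most one of them as a child. By induction on patterns, the reduced
members of $\mn{L}(Y_{j,p,k})$ are therefore exactly the $j$-registers
with parity $p$ and a value in class $k$.

For each $\alpha=(q,k_1,k_2,p)\in Q\times\{0,1,2,3\}^2\times\{0,1\}$,
take a nonterminal $X_\alpha$, and let $\mathbf{Y}_\alpha$ list the
four nonterminals $Y_{(i,\uparrow),p,k_i}$ and
$Y_{(i,\downarrow),p,k_i}$ with $i\in\{1,2\}$. If $q=q_h$, add the rule
$X_\alpha\to c[\mathbf{Y}_\alpha]$. Otherwise, let $(q',d_1,d_2)$ be
the instruction of $\M$ in configuration $(q,k_1,k_2)$, and add
\[
X_\alpha\to c[\mathbf{Y}_\alpha,\,X_{(q',k_1',k_2',1-p)}]
\qquad\text{for all $k_1',k_2'$ with } k_i'\equiv k_i+d_i\pmod 3 .
\]
The start symbol is $X_{(q_0,0,0,0)}$. By the remark on comparable
registers, every reduced member of $\mn{L}(X_\alpha)$ is a level.

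\smallskip\noindent
``$\Leftarrow$''. Given a halting run, build nested levels with
alternating parities. Both registers for counter $i$ hold the value of
this counter in the current configuration. The resulting pattern is in
$\mn{L}(G)$. Registers with different indices are incomparable. No
register is below a level, as levels have no child labeled $s_j$. By
\eqref{eq:level}, no level is below one of its sibling registers. So
the pattern is reduced.

\smallskip\noindent
``$\Rightarrow$''. A reduced pattern $u_0\in\mn{L}(G)$ yields levels
$u_0,\dots,u_m$, each a child of the previous one, such that
$u_n\in\mn{L}(X_{\alpha_n})$, consecutive $\alpha_n$ are linked by
rules, and the state of $\alpha_m$ is $q_h$. Let $\mn{lo}_i(n)$ and
$\mn{hi}_i(n)$ be the values of the $(i,\downarrow)$-register and the
$(i,\uparrow)$-register of $u_n$. We show by induction on $n\le m$ that
after $n$ steps, $\M$ is in a configuration $(q,v_1,v_2)$ such that $q$
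is the state of $\alpha_n$ and
\[
\mn{lo}_i(n)\le v_i\le\mn{hi}_i(n),\qquad
\mn{lo}_i(n)\equiv v_i\equiv\mn{hi}_i(n)\pmod 3 .
\]
For $n=0$, all these numbers are zero. For the step, let
$\alpha_n=(q,k_1,k_2,p)$. Both bounds for $v_i$ have class $k_i$, so
$v_i=0$ iff $k_i=0$. Hence $\M$ executes the instruction $(q',d_1,d_2)$
from which the rule was built. The rule gives
$\mn{hi}_i(n+1)\equiv\mn{hi}_i(n)+d_i\pmod 3$, and \eqref{eq:level}
gives $\mn{hi}_i(n+1)\ge\mn{hi}_i(n)-1$. Together, they imply
$\mn{hi}_i(n+1)\ge\mn{hi}_i(n)+d_i$. Symmetrically, $\mn{lo}_i(n+1)$ is
congruent to $\mn{lo}_i(n)+d_i$ and not larger. This completes the
induction, and the case $n=m$ shows that $\M$ halts.
\end{proof}

To obtain Theorem~\ref{thm:one}, take $\Lambda$ and $G$ from
Proposition~\ref{prop:reduced} and set $\T_2=\T_G^\flat$. This is an
\dl{EL} TBox that contains $\T_1$, and $\T_1$ does not depend on $\M$.
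By Lemmas~\ref{lem:witness} and~\ref{lem:nabla} and
Proposition~\ref{prop:char}, $\T_2$ is an $\Sig$-deductive conservative
extension of $\T_1$ iff $\M$ does not halt.

\section{Undecidability with Inverse Roles}\label{sec:two}

Inverse roles admit additional witnesses, so Theorem~\ref{thm:one} says
nothing about the remaining four DLs. We treat them by a second
reduction.

\begin{theorem}\label{thm:two}
In Horn-\dl{ALCI}, Horn-\dl{ALCHI}, Horn-\dl{ALCIF}, and
Horn-\dl{ALCHIF}, $\Sig$-deductive conservative extensions,
inseparability, and entailment are $\Pi^0_1$-complete when $\Sig$ is
part of the input. Hardness holds for \dl{ELI} TBoxes
$\T_1\subseteq\T_2$ and signatures $\Sig\subsetneq\mn{sig}(\T_1)$.
\end{theorem}

\subsection{Games with Private Inputs}

A \emph{game} $\D$ consists of a finite alphabet $\Gamma$ and a
deterministic finite automaton over $(\{0,1\}\times\Gamma)^2$ with
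transition function $\delta$, initial state $p_0$, and a single
accepting state $p_f$, which is never left. A \emph{strategy} is a
function $f:\{0,1\}^+\to\Gamma$. For a bit sequence $v$, let $v_k$ be
its $k$th bit and $v|k$ its prefix of length $k$. The \emph{play} of a
pair of strategies $(f_1,f_2)$ on inputs $v,w\in\{0,1\}^\omega$ is the
infinite word whose $k$th letter is
\[
\big((v_k,f_1(v|k)),\,(w_k,f_2(w|k))\big).
\]
The pair is \emph{winning} if each of its plays has an accepted prefix.
By K\"onig's lemma, there is then an $n\ge1$ such that the prefix of
length $n$ of each of its plays is accepted.

\begin{lemma}\label{lem:game}
Given a two-counter machine $\M$, one can compute a game that has a
winning pair iff $\M$ halts.
\end{lemma}

This is a version of the results in \cite{PR79,PR90}.
Appendix~\ref{app:game} gives a proof for our formulation. For the rest
of the section, fix a game $\D$.

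\subsection{The TBoxes}

A \emph{mark} is a tuple
$(c,u,\gamma,i)\in\Theta=\{1,2\}\times\{0,1\}\times\Gamma\times\{1,2\}$.
It says that player $c$ has received the bit $u$ and answers $\gamma$.
The last component only provides two distinct copies of each such
message. Let $\Theta_{c,u}$ be the set of marks that begin with $c,u$.
We extend $\delta$ to two-element sets of marks by
\[
\delta\big(p,\{(1,u,\gamma,i),(2,u',\gamma',i')\}\big)
 =\delta\big(p,((u,\gamma),(u',\gamma'))\big),
\]
and by $\delta(p,\{\theta,\theta'\})=p_f$ if $\theta\neq\theta'$ belong
to the same player.

The signature $\Sig$ consists of the concept names $Z,X,Y,A,B,F$ and of
the role names
\[
r_Z:Z\to X,\qquad r_X:X\to Y,\qquad r:Y\to Y,\qquad
s_\theta:Y\to Y\quad(\theta\in\Theta).
\]
We call $Z,X,Y$ \emph{sorts}. The notation $\rho:V\to V'$ records the
intended sorts of the two ends of a $\rho$-edge. The roles $r$ and
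$s_\theta$ are called \emph{inner}. Outside $\Sig$, we use concept
names $O$, $\Omega$, $I_{c,u}$, and $W_p$ for the states $p$ of $\D$.
There are five \emph{kinds}: $Z$ is the only kind of sort $Z$, $X$ is
the only kind of sort $X$, and $A,B,O$ are the kinds of sort $Y$.

The \dl{ELI} TBox $\T_1$ contains the following CIs, for every role
name $\rho:V\to V'$ and all $c\in\{1,2\}$ and $u\in\{0,1\}$.
\begin{enumerate}[(T1)]
\item $C\sqcap C'\sqsubseteq F$ for distinct $C,C'\in\{Z,X,Y\}$ and for
  distinct $C,C'\in\{A,B,O\}$;\\
  $A\sqsubseteq Y$, \ $B\sqsubseteq Y$, \ $O\sqsubseteq Y$;\\
  $\exists\rho.\top\sqsubseteq V$, \
  $\exists\rho^-.\top\sqsubseteq V'$, \
  $\exists\rho.F\sqsubseteq F$, \ $\exists\rho^-.F\sqsubseteq F$.
\item $V\sqsubseteq\exists\rho.\kappa$ for every kind $\kappa\neq O$ of
  sort $V'$.
\item $V'\sqsubseteq\exists\rho^-.(\Omega\sqcap\kappa)$ for every kind
  $\kappa$ of sort $V$;\\
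  $\Omega\sqcap V\sqsubseteq\exists\rho.(\Omega\sqcap\kappa)$ for every
  kind $\kappa$ of sort $V'$.
\item $X\sqsubseteq\exists r_X.I_{c,u}$;\\
  $I_{c,u}\sqsubseteq A\sqcap\exists r.I_{c,0}\sqcap\exists r.I_{c,1}
  \sqcap\exists r.\big(B\sqcap
  \bigand_{\theta\notin\Theta_{c,u}}\exists s_\theta.O\big)$.
\end{enumerate}
Let $G_\theta$ abbreviate $\nabla s_\theta.(A\sqcup B)$. An instance of
$G_\theta$ is said to \emph{carry} the mark $\theta$. The extended TBox
$\T_\D$ consists of $\T_1$ and the following CIs, for all states $p$
and all distinct marks $\theta,\theta'$.
\begin{enumerate}[(T1)]
\setcounter{enumi}{4}
\item $\top\sqsubseteq W_{p_f}$.
\item $\nabla r.\big((B\sqcap G_\theta\sqcap G_{\theta'})\sqcup
  (A\sqcap W_{\delta(p,\{\theta,\theta'\})})\big)\sqsubseteq W_p$.
\item $\nabla r_X.\big(B\sqcup(A\sqcap W_{p_0})\big)\sqsubseteq F$.
\end{enumerate}

The intended reading is as follows. A play is an $r$-path through
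instances of $A$, and the moves of a round are the marks carried by the
successors in $B$. By (T7), the plays below an instance of $X$ outside
$F$ cannot all be accepted. By (T4), a single chain of universal
restrictions has to allow for every input sequence of either player,
and it can enforce only one mark per round. It therefore amounts to one
strategy. The CIs (T3) prevent a concept from enforcing more marks by
walking backwards and then forwards again.

\begin{proposition}\label{prop:game}
There is a witness for $(\T_1,\T_\D,\Sig)$ iff $\D$ has a winning pair.
\end{proposition}

Theorem~\ref{thm:two} follows by taking $\T_2=\T_\D^\flat$ and applying
Lemmas~\ref{lem:witness}, \ref{lem:nabla}, and~\ref{lem:game}. Both
directions of Proposition~\ref{prop:game} use the same family of
models, which we describe first.

\subsection{A Family of Models}\label{sec:models}

Consider finitely branching, possibly infinite trees, up to
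isomorphism, with nodes labeled $A$, $B$, or $O$ and edges labeled by
inner roles. A \emph{$\rho$-subtree} of a tree is a subtree rooted at a
$\rho$-child of its root. Let $m_\kappa$ be the tree with root label
$\kappa$ in which every node has, for every inner role, exactly two
children, labeled $A$ and $B$.

Let $\Ys$ be the set of those trees each of whose subtrees, including
the tree itself, has $m_A$ and $m_B$ as $\rho$-subtrees for all inner
roles $\rho$. We specify some members of $\Ys$ by their root label and
by the subtrees that they have in addition to these copies of $m_A$ and
$m_B$. Here $\Theta'\subseteq\Theta$, and
$\sigma=\sigma_1\sigma_2\cdots$ is an infinite sequence of subsets of
$\Theta$.
\begin{center}
\begin{tabular}{lll}
tree & root & additional subtrees\\\hline
$\mn{cell}(\Theta')$ & $B$ &
  the $s_\theta$-subtree $m_O$, for each $\theta\notin\Theta'$\\
$y_{c,u}$ & $A$ &
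  the $r$-subtrees $\mn{cell}(\Theta_{c,u})$, $y_{c,0}$, $y_{c,1}$\\
$y_\sigma$ & $A$ &
  the $r$-subtrees $\mn{cell}(\sigma_1)$, $y_{\sigma_2\sigma_3\cdots}$\\
$o_\kappa$ & $\kappa$ &
  the $\rho$-subtrees $o_A,o_B,o_O$, for each inner role $\rho$
\end{tabular}
\end{center}
Let $x_0$ be the set that consists of $m_A$, $m_B$, and the four trees
$y_{c,u}$. A \emph{frame} is a pair $(\Xs,\Zs)$ such that
\begin{itemize}
\item $\Xs$ is a non-empty family of sets $x$ with
  $x_0\subseteq x\subseteq\Ys$, closed under supersets within $\Ys$;
\item $\Zs$ is a non-empty family of non-empty subsets of $\Xs$, closed
  under supersets within $\Xs$.
\end{itemize}
A frame defines an interpretation $\J$ whose domain is the disjoint
union of $Z^\J=\Zs$, $X^\J=\Xs$, and $Y^\J=\Ys$. The roles $r_Z$ and
$r_X$ lead from a set to its members. An inner role $\rho$ leads from a
tree to its $\rho$-subtrees. A tree satisfies its root label,
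$I_{c,u}^\J=\{y_{c,u}\}$, and $F^\J=\emptyset$. The name $\Omega$ holds
at the element $\Xs$ of $\Zs$, at the element $\Ys$ of $\Xs$, and at
the trees that have $o_A,o_B,o_O$ as $\rho$-subtrees for all inner
$\rho$. Note that $\mn{cell}(\Theta')$ carries exactly the marks in
$\Theta'$.

By construction, $\J$ has the following \emph{extension property}. If
$\rho:V\to V'$, and $a'$ and $a$ are elements of sorts $V$ and $V'$,
then some element of the same kind as $a'$ has exactly the successors
of $a'$ together with $a$ as a $\rho$-successor.

It follows that $\J$ is a model of $\T_1$. For inner roles, the
predecessors required by (T3) are obtained by extending $o_\kappa$. For
$r_X$ and $r_Z$, they are $\Ys$ and $\Xs$. All other CIs hold by
definition.

\subsection{From a Winning Pair to a Witness}

Let $(f_1,f_2)$ win within $n\ge1$ rounds. For $i,c\in\{1,2\}$ and a
non-empty bit sequence $v$ with last bit $u$, let
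$\theta_{i,c,v}=(c,u,f_c(v),i)$. Define co-Horn concepts by
$\varphi_{i,c,v}=\neg F$ for $|v|=n+1$ and, for $1\le|v|\le n$,
\[
\varphi_{i,c,v}=\forall r.\Big(
 \big(B\sqcap\forall s_{\theta_{i,c,v}}.((A\sqcup B)\sqcap\neg F)\big)
 \sqcup\big(A\sqcap(\varphi_{i,c,v0}\sqcup\varphi_{i,c,v1})\big)\Big).
\]
Let $\Phi_i$ be the disjunction of all $\varphi_{i,c,u}$ with
$c\in\{1,2\}$ and $u\in\{0,1\}$, and set
\begin{align*}
\Psi&=\forall r_X.\big((A\sqcap\Phi_2)\sqcup(B\sqcap\neg F)\big),\\
N&=Z\sqcap\forall r_Z.\forall r_X.\big((A\sqcap\Phi_1)\sqcup
   (B\sqcap\forall r_X^-.\forall r_Z^-.\exists r_Z.\Psi)\big).
\end{align*}
We show that the co-Horn $\Sig$-concept $N$ is a witness.

\smallskip\noindent
\emph{$N$ is satisfiable w.r.t.\ $\T_1$.} Take the frame in which $\Xs$
contains all supersets of $x_0$ within $\Ys$, and $\Zs$ contains all
subsets of $\Xs$ that have $x_0$ as a member. By downward induction on
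$|v|$, the concept $\varphi_{i,c,v}$ holds at $m_A$, and at $y_{c,u}$
for the last bit $u$ of $v$. Hence every member of $x_0$ other than
$m_B$ satisfies $A\sqcap\Phi_1\sqcap\Phi_2$. So $x_0$ satisfies $\Psi$,
all elements of $\Zs$ satisfy $\exists r_Z.\Psi$, and $\{x_0\}$
satisfies $N$.

\smallskip\noindent
\emph{$N$ is unsatisfiable w.r.t.\ $\T_\D$.} Suppose that $z$ satisfies
$N$ in a connected model of $\T_\D$. Starting at $z$, we can follow
satisfied subconcepts of $N$ until we reach $\neg F$, since (T1)--(T3)
provide a neighbor at each universal restriction on the way. By (T1)
and connectedness, $F$ is then empty. In particular, $A$ and $B$ are
disjoint.

We claim that every instance of $A\sqcap\Phi_1\sqcap\Phi_2$ satisfies
$W_{p_0}$. Fix $c,c'\in\{1,2\}$. For bit sequences $v,w$ of the same
length $k$ with $1\le k\le n+1$, let $p(v,w)$ be the state reached from
$p_0$ on the two-element sets
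$\{\theta_{1,c,v|j},\theta_{2,c',w|j}\}$, $j=1,\dots,k-1$. We show by
downward induction on $k$ that every instance $a$ of
$A\sqcap\varphi_{1,c,v}\sqcap\varphi_{2,c',w}$ satisfies $W_{p(v,w)}$.
If $k=n+1$, then $p(v,w)=p_f$. For $c=c'$ this holds by the definition
of $\delta$ on marks, and for $c\neq c'$ it holds because the sets
spell out the first $n$ letters of a play of $(f_1,f_2)$. So (T5)
applies. Now let $k\le n$, $\theta=\theta_{1,c,v}$, and
$\theta'=\theta_{2,c',w}$. The element $a$ has $r$-successors, and each
of them satisfies $A$ or $B$. Those in $B$ carry $\theta$ and
$\theta'$. Those in $A$ satisfy $W_{\delta(p(v,w),\{\theta,\theta'\})}$
by induction. So (T6) applies. The case $k=1$ gives the claim.

By (T2), $z$ has an $r_Z$-successor with an $r_X$-successor in $B$.
Walking back from the latter shows that $z$ satisfies
$\exists r_Z.\Psi$. Let $x$ be an $r_Z$-successor of $z$ that satisfies
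$\Psi$. By $N$ and $\Psi$, each $r_X$-successor of $x$ satisfies $B$ or
$A\sqcap\Phi_1\sqcap\Phi_2$. By (T2), the claim, and (T7), $x$
satisfies $F$, a contradiction.

\subsection{Without a Winning Pair There Is No Witness}

Assume that $\D$ has no winning pair, and let $\I$ be a finite
connected model of $\T_1$. We have to show that every co-Horn
$\Sig$-concept with an instance in $\I$ is satisfiable w.r.t.\ $\T_\D$.

If $F^\I\neq\emptyset$, then $F$ holds everywhere. In this case, and
also if $\I$ has no edges, we obtain a model of $\T_\D$ by making all
$W_p$ true everywhere. So assume that $F^\I=\emptyset$ and that $\I$
has an edge. Then every element has exactly one sort, and by (T2) and
(T3) all three sorts occur. Set
$\langle O\rangle=Y\sqcap\neg A\sqcap\neg B$, and
$\langle\kappa\rangle=\kappa$ for the other kinds. The \emph{kind} of
an element is the unique $\kappa$ such that it satisfies
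$\langle\kappa\rangle$.

We are going to replace co-Horn concepts with simpler concepts that
only look forwards. A \emph{plan} is $\top$ or a concept
\[
\forall\rho.\bigsqcup_{1\le i\le k}\big(\langle\kappa_i\rangle\sqcap\pi_i\big),
\]
where $k\ge0$, $\rho$ is a role name from $\Sig$, the $\kappa_i$ are
kinds, and the $\pi_i$ are plans. Whether a plan holds at a tree from
$\Ys$, or at a set of such trees, does not depend on the frame.

\begin{lemma}\label{lem:trees}
Let $b\in\Delta^\I$ satisfy the plan $\pi$.
\begin{enumerate}[(a)]
\item If $b$ has sort $Y$, then $m_A$, $m_B$, and $m_O$ satisfy $\pi$.
\item If $\pi=\forall\rho.C$ and $b$ has a $\rho$-successor of kind
  $\kappa\in\{A,B,O\}$, then $m_\kappa$ satisfies $C$.
\item If $b\in I_{c,u}^\I$, then $y_{c,u}$ satisfies $\pi$. Moreover,
  there is a function $g:u\{0,1\}^*\to\Theta$ such that
  $g(v)\in\Theta_{c,u'}$ for the last bit $u'$ of $v$, and such that
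  $y_\sigma$ satisfies $\pi$ whenever there is a
  $v\in u\{0,1\}^\omega$ with $g(v|k)\in\sigma_k$ for all $k\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
We prove (a) and (b) together by induction on $\pi$. In (b), the
successor satisfies a disjunct $\langle\kappa\rangle\sqcap\pi'$ of $C$,
and (a) applies to $\pi'$. Part (a) follows from (b) and (T2), since
$m_A$ and $m_B$ are the only successors of the trees $m_\kappa$.

For (c), we again use induction on $\pi$. By (b) and (T2), the
successors $m_A$ and $m_B$ never violate $\pi$. So if $\pi$ does not
begin with $\forall r$, any $g$ with values in the required sets will
do. Let $\pi=\forall r.C$. By (T4), $b$ has an $r$-successor $b'$ of
kind $B$ that has $s_\theta$-successors of kind $O$ for all
$\theta\notin\Theta_{c,u}$. It satisfies a disjunct $B\sqcap\pi'$ of
$C$. If $\pi'$ begins with $\forall s_\theta$ for some
$\theta\in\Theta_{c,u}$, set $g(u)=\theta$. Otherwise, choose
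$g(u)\in\Theta_{c,u}$ arbitrarily.

Then $\mn{cell}(\Theta')$ satisfies $\pi'$ whenever $g(u)\in\Theta'$.
Indeed, the successors over which $\pi'$ quantifies are among
$m_A,m_B,m_O$. The tree $m_O$ is one of them only if $\pi'$ begins with
$\forall s_\theta$ for some $\theta\notin\Theta'$. In that case
$\theta\neq g(u)$, so $\theta\notin\Theta_{c,u}$, and $b'$ has an
$s_\theta$-successor of kind $O$. Thus (b) applies to each of these
successors.

Also by (T4), $b$ has $r$-successors in $I_{c,0}$ and $I_{c,1}$. They
satisfy disjuncts $A\sqcap\pi_0$ and $A\sqcap\pi_1$ of $C$. The
induction hypothesis yields functions $g_0$ and $g_1$ for $\pi_0$ and
$\pi_1$. Set $g(uv)=g_{v_1}(v)$ for $v\in\{0,1\}^+$. Now all
$r$-successors of $y_{c,u}$ satisfy $C$, and so do those of $y_\sigma$
for $\sigma$ as in the statement.
\end{proof}

A sequence $\sigma$ of two-element subsets of $\Theta$ is
\emph{rejecting from $p$} if the run of $\delta$ on $\sigma$ that
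starts in $p$ does not contain $p_f$. Let $\Xs$ be the family of all
$x$ with $x_0\subseteq x\subseteq\Ys$ that contain some $y_\sigma$ with
$\sigma$ rejecting from $p_0$. The next lemma is the only place where
we use that there is no winning pair.

\begin{lemma}\label{lem:two}
If $b_1,b_2\in X^\I$ satisfy plans $\pi_1,\pi_2$, respectively, then
some $x\in\Xs$ satisfies both $\pi_1$ and $\pi_2$.
\end{lemma}

\begin{proof}
Let $c\in\{1,2\}$ and suppose first that $\pi_c=\forall r_X.C$. By
(T2), (T4), and Lemma~\ref{lem:trees}, all members of $x_0$ satisfy
$C$. Apply Lemma~\ref{lem:trees}(c) to successors of $b_c$ in $I_{c,0}$
and in $I_{c,1}$, and to the plans in the disjuncts of $C$ that they
satisfy. The union of the two resulting functions is a function
$g_c:\{0,1\}^+\to\Theta$ such that $g_c(v)\in\Theta_{c,u}$ for the last
bit $u$ of $v$. The set $x_0\cup\{y_\sigma\}$ satisfies $\pi_c$
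whenever there is a $v\in\{0,1\}^\omega$ with $g_c(v|k)\in\sigma_k$ for
all $k$. If $\pi_c$ does not begin with $\forall r_X$, then it holds at
all elements of sort $X$, and any $g_c$ with values in the required
sets has this property.

Let $f_c(v)$ be the $\Gamma$-component of $g_c(v)$. Since $(f_1,f_2)$
is not winning, its play on some inputs $v,w$ has no accepted prefix.
The sets $\sigma_k=\{g_1(v|k),g_2(w|k)\}$ therefore form a sequence
$\sigma$ that is rejecting from $p_0$. Take $x=x_0\cup\{y_\sigma\}$.
\end{proof}

Let $\Zs$ be the family of all $z\subseteq\Xs$ such that every plan
that holds at some element of $X^\I$ also holds at some member of $z$.
Such sets $z$ are non-empty because of the plan $\top$, and
$\Xs\in\Zs$ by Lemma~\ref{lem:two}. So $(\Xs,\Zs)$ is a frame. Let $\J$
be its interpretation, expanded by letting $W_p$ hold everywhere except
at the trees $y_\sigma$ with $\sigma$ rejecting from $p$.

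\begin{lemma}\label{lem:J}
\begin{enumerate}[(a)]
\item $\J$ is a model of $\T_\D$.
\item A plan that holds at $b\in\Delta^\I$ holds at some element of
  $\J$ of the same kind as $b$.
\item A plan that holds at $b\in\Omega^\I$ holds at all elements of
  $\J$ of the same sort as $b$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We know that $\J$ is a model of $\T_1$. No sequence is rejecting
from $p_f$, so (T5) holds. For (T6), suppose that $\sigma$ is rejecting
from $p$ and that $y_\sigma$ satisfies the left-hand side. Then
$\mn{cell}(\sigma_1)$ carries $\theta$ and $\theta'$, so
$\sigma_1=\{\theta,\theta'\}$. Moreover, $y_{\sigma_2\sigma_3\cdots}$
satisfies $W_{\delta(p,\sigma_1)}$. This is impossible, since
$\sigma_2\sigma_3\cdots$ is rejecting from $\delta(p,\sigma_1)$. By the
definition of $\Xs$, the left-hand side of (T7) is empty.

(b) For the sorts $Y$ and $X$, use Lemmas~\ref{lem:trees}(a)
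and~\ref{lem:two}. For sort $Z$, only plans $\forall r_Z.C$ need an
argument. Some successor of $b$ satisfies a disjunct $X\sqcap\pi'$ of
$C$. By Lemma~\ref{lem:two}, the set of all $x\in\Xs$ that satisfy
$\pi'$ belongs to $\Zs$, and it satisfies $\forall r_Z.C$.

(c) We use induction on the plan. Let it be $\forall\rho.C$, and let
$a'$ be a $\rho$-successor, of kind $\kappa$, of an element of $\J$
with the sort of $b$. By (T3), $b$ has a $\rho$-successor of kind
$\kappa$ in $\Omega^\I$. This successor satisfies a disjunct
$\langle\kappa\rangle\sqcap\pi'$ of $C$. By induction, so does $a'$.
\end{proof}

The last lemma shows that in $\J$, plans account for all co-Horn
concepts, including those with inverse roles.

\begin{lemma}\label{lem:main}
Let $b\in\Delta^\I$ satisfy the co-Horn $\Sig$-concept $N$.
\begin{enumerate}[(i)]
\item There is a plan $\pi$ that holds at $b$ such that $N$ holds at
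  every element of $\J$ that has the kind of $b$ and satisfies $\pi$.
\item If $b$ has sort $Y$, then $N$ holds in $\J$ at $m_A$ or at $m_B$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $N$. If $b$ has kind $A$ or $B$, then (ii) follows
from (i) and Lemma~\ref{lem:trees}(a). So (ii) needs an argument only
for kind $O$. Below, $\rho:V\to V'$ is a role name.

\smallskip\noindent
\emph{Case $N=\top$ or $N=\neg C$, with $C$ a concept name.} Take
$\pi=\top$, as the kind of an element determines which concept names
from $\Sig$ it satisfies. For (ii), we have $C\neq Y$, and so at most
one of $m_A$ and $m_B$ satisfies $C$.

\smallskip\noindent
\emph{Case $N=N'\sqcup N''$.} Apply the induction hypothesis to a
disjunct that holds at $b$.

\smallskip\noindent
\emph{Case $N=L\sqcap N'$.} Relate $d\in\Delta^\I$ to $a\in\Delta^\J$
if they have the same kind, or if $d$ has kind $O$ and $a$ has sort
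$Y$. This is a two-way $\Sig$-simulation, because $\J$ satisfies (T2)
and (T3). So $L$ holds at all elements of $\J$ of the kind of $b$, and
at $m_A$ and $m_B$ if this kind is $O$. Now apply the induction
hypothesis to $N'$.

\smallskip\noindent
\emph{Case $N=\forall\rho.N'$.} For each of the finitely many
$\rho$-successors $b'$ of $b$, let $\kappa_{b'}$ be its kind and
$\pi_{b'}$ the plan for $b'$ and $N'$. Take
$\pi=\forall\rho.\bigsqcup_{b'}(\langle\kappa_{b'}\rangle\sqcap\pi_{b'})$.
Then $b$ satisfies $\pi$, and every element of $\J$ that satisfies
$\pi$ satisfies $N$. This gives (i), and (ii) follows by
Lemma~\ref{lem:trees}(a).

\smallskip\noindent
\emph{Case $N=\forall\rho^-.N'$.} We show that $N$ holds at every
element $a$ of $\J$ with the sort of $b$. This gives (ii), and (i) with
$\pi=\top$. Let $a'$ be a $\rho$-predecessor of $a$. By (T3), $b$ has a
$\rho$-predecessor $b'\in\Omega^\I$ of the same kind as $a'$, and $b'$
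satisfies $N'$. By Lemma~\ref{lem:J}(c), $a'$ satisfies the plan for
$b'$ and $N'$. Hence $a'$ satisfies $N'$.

\smallskip\noindent
\emph{Case $N=\exists\rho.N'$.} Again, $N$ holds at every element $a$
of $\J$ with the sort of $b$. Let $b'$ be a $\rho$-successor of $b$
that satisfies $N'$. If $b'$ has sort $Y$, use (ii) for $N'$ and the
fact that $m_A$ and $m_B$ are $\rho$-successors of $a$. If $b'$ has
sort $X$, then $a\in\Zs$, and by the definition of $\Zs$ some member of
$a$ satisfies the plan for $b'$ and $N'$.

\smallskip\noindent
\emph{Case $N=\exists\rho^-.N'$.} Let $b'$ be a $\rho$-predecessor of
$b$ that satisfies $N'$, and let $\pi'$ be the plan for $b'$ and $N'$.
By Lemma~\ref{lem:J}(b), some element $a'$ of $\J$ of the kind of $b'$
satisfies $\pi'$, and hence $N'$. If $b$ has sort $Y$, then $m_A$ is a
$\rho$-successor of $a'$, which gives (ii).

For (i), suppose first that $\pi'$ has the form $\forall\rho.C$, with
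the same role $\rho$. Then $b$ satisfies a disjunct
$\langle\kappa\rangle\sqcap\pi$ of $C$, where $\kappa$ is the kind of
$b$, and we take this $\pi$. Otherwise we take $\pi=\top$. Let $a$ be
an element of $\J$ of the kind of $b$ that satisfies $\pi$. By the
extension property, there is an element $a''$ of the kind of $a'$ whose
successors are those of $a'$ together with $a$ as a $\rho$-successor.
By the choice of $\pi$, the element $a''$ still satisfies $\pi'$, and
hence $N'$. So $a$ satisfies $N$.
\end{proof}

By Lemmas~\ref{lem:main}(i) and~\ref{lem:J}(b), every co-Horn
$\Sig$-concept with an instance in $\I$ has an instance in $\J$, which
is a model of $\T_\D$ by Lemma~\ref{lem:J}(a). This completes the
proofs of Proposition~\ref{prop:game} and Theorem~\ref{thm:two}.

\section{Conclusion}\label{sec:concl}

Deductive conservative extensions, inseparability, and entailment for a
given signature are $\Pi^0_1$-complete in every DL between
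Horn-\dl{ALC} and Horn-\dl{ALCHIF}. It follows that in these DLs, no
computable function of the input bounds the size of a smallest
separating CI. It also follows from Theorem~\ref{thm:one} that one
cannot decide whether a given TBox over $\Sig$ axiomatizes the
Horn-\dl{ALC} consequences over $\Sig$ of a given \dl{EL} TBox, that
is, whether it is a uniform interpolant in Horn-\dl{ALC}.

One case remains open. The proof of Theorem~\ref{thm:two} relies on the
fact that witnesses cannot mention the concept names $\Omega$ and
$I_{c,u}$ of $\T_1$. We do not know whether conservativity in
Horn-\dl{ALCI} or Horn-\dl{ALCHIF} is decidable under the additional
assumption $\Sig=\mn{sig}(\T_1)$. Our reductions also leave open the
case in which $\T_1$ is empty, which is relevant for module extraction.

\appendix

\section{Proof of Lemma~\ref{lem:nabla}}\label{app:nabla}

Splitting disjunctions preserves equivalence, so we disregard this
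step. In a model of $\T^\flat$, every instance of a subconcept $C$ of a
left-hand side is an instance of $C^\flat$. This follows by induction
on $C$, using $\exists r.\top\sqsubseteq\exists r.M_i$. Hence every
model of $\T^\flat$ is a model of $\T$.

Conversely, let $\I$ be a model of $\T$. Let the domain of $\J$ consist
of all sequences
\[
w=d_0(\rho_1,i_1)d_1\cdots(\rho_n,i_n)d_n
\]
in which each $\rho_k$ is a role, $(d_{k-1},d_k)\in\rho_k^\I$, and
$i_k\in\{1,2\}$. Write $\mn{tail}(w)=d_n$. Apart from markers, let $w$
satisfy the same concept names as $\mn{tail}(w)$, and connect $w$ to
each child $w(\rho,i)d$ by a $\rho$-edge. Then $\mn{tail}$ is a
surjective bisimulation for all roles and their inverses, so $w$ and
$\mn{tail}(w)$ satisfy the same \dl{ALCI} concepts without markers.

Interpret the marker $M_i$ of $\nabla r.C$ as the set of all $w(r,i)d$
such that $d\notin C^\I$ or $\mn{tail}(w)\in(\forall r.C)^\I$. Then
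$\exists r.\top\sqsubseteq\exists r.M_i$ holds in $\J$, and so every
instance of $\nabla r.C$ satisfies
$\exists r.(M_1\sqcap C)\sqcap\exists r.(M_2\sqcap C)$. If $w$ does not
satisfy $\nabla r.C$, then no $r$-child of $w$ satisfies $M_1\sqcap C$
or $M_2\sqcap C$. The only other possible $r$-successor of $w$ is its
parent, which satisfies at most one of $M_1$ and $M_2$. So the two
concepts are equivalent in $\J$. By induction, every left-hand side is
equivalent in $\J$ to its translation, and $\J$ is a model of
$\T^\flat$. \qed

\section{Proof of Lemma~\ref{lem:game}}\label{app:game}

Write the configuration $(q,n_1,n_2)$ as the word
$q\,a^{n_1}b^{n_2}\$$, and regard a halting configuration as its own
successor. Let $\Gamma=Q\cup\{a,b,\$,\mn{wait},\mn{stop}\}$. A player
\emph{starts at} $i$ if the first $1$ in her input occurs in round $i$.
Her \emph{message} is then her output from round $i$ up to and
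including the next $\$$, if there is one. Player~2 \emph{stops at} $i$
if her first $i$ input bits are $0$ and $i$ is the least round $\ge2$
in which she outputs $\mn{stop}$. Call a play \emph{good} if one of the
following holds for some $i$.
\begin{enumerate}[(a)]
\item Player~2 stops at $i$, and player~1 does not start before $i$.
\item Player~1 starts at $i$ with a halting configuration as her
  message, and player~2 stops at $i+1$.
\item Both players start at $i$ with the same message. This message is
  a configuration, and it is the initial one if $i=1$.
\item Player~1 starts at $i$ and player~2 at $i+1$. Their messages are
  a configuration and its successor, in this order.
\item Player~1 starts at $i$, and player~2 neither starts nor stops in
  the first $i+1$ rounds.
\item Player~2 starts at $i$, and player~1 does not start in the first
  $i$ rounds.
\end{enumerate}
Each condition is confirmed by a finite prefix of the play. The
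confirming prefixes form a regular language, because the block
boundaries of consecutive configurations differ by at most two
positions. We can thus construct a game in which a play has an accepted
prefix iff it is good.

Suppose that the $m$th configuration of the run of $\M$ is halting,
where the initial configuration is the first. Let each player, when she
starts at $i$, output the $i$th configuration. Before she starts, she
outputs $\mn{stop}$ in round $m+1$ and $\mn{wait}$ in all other rounds.
Let the players start at $i$ and $j$, possibly $\infty$. If
$i=j=\infty$, then (a) holds. If $j<i$, then (f) holds. For finite $i$,
the case $j=i$ gives (c) and the case $j=i+1$ gives (d). If $j>i+1$,
then (a), (b), or (e) holds, according to whether $i>m$, $i=m$, or
$i<m$. So this pair is winning.

Conversely, consider a winning pair. On the inputs
$(0^\omega,0^\omega)$, only (a) can hold. So on input $0^\omega$,
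player~2 stops at $m+1$ for some $m\ge1$. Let
$v^i=0^{i-1}1^\omega$. On input $v^i$ with $i\le m$, player~2 does not
stop. Hence only (c) can hold on $(v^i,v^i)$ for $i\le m$, and only (d)
can hold on $(v^i,v^{i+1})$ for $i<m$. Each message depends only on the
input of the player who sends it. The messages for $v^1,\dots,v^m$ are
therefore the first $m$ configurations of the run of $\M$. On
$(v^m,0^\omega)$, only (b) can hold, and so the last of these
configurations is halting. \qed

\end{document}
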